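# Logarithmic regret in matrix games with bandit feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly plays an unknown $m\times k$ zero-sum game, seeing only the opponent's action and a noisy payoff. O'Donoghue, Lattimore and Osband bounded the regret relative to the value of the game by $\tilde O(\sqrt{mkT})$. The best instance-dependent bound for general games, due to Zhang, is $O(\log^2T)$. We give an algorithm whose regret is $O(\log T)$ in every fixed game and, at the same time, $\tilde O(\sqrt{kT})$ uniformly over games. Both bounds hold against any opponent, and equilibria need not be unique. The logarithmic rate is optimal: every algorithm suffers $\Omega(\log T)$ regret in almost every game that has no pure equilibrium.

## 1 Zero-sum games with unknown payoffs

In the game with matrix $A\in\mathbb R^{m\times k}$, the opponent picks a row $i$, the learner picks a column $j$, and the learner gains $A_{ij}$. Write $\Delta_k$ for the distributions on $[k]=\{1,\dots,k\}$, and $\Delta_I$ for those supported within a set $I$. The value of the game is
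$$V(A)=\max_{x\in\Delta_k}\min_i\,(Ax)_i=\min_{y\in\Delta_m}\max_j\,(y^\top A)_j .$$
It is monotone in $A$ and $1$-Lipschitz in the entrywise maximum norm. If $A_I$ is the submatrix with rows $I$, then $V(A_I)\ge V(A)$.

### 1.1 Repeated play and regret

We use the model of O'Donoghue et al. (2021). In round $t$ the players choose $i_t$ and $j_t$, and the learner observes $i_t$ and $r_t=A_{i_tj_t}+\eta_t$. Let $x_t$ be the conditional law of $j_t$ given the past. The opponent may know $A$, the algorithm and the whole past, and hence $x_t$. Given the past, $i_t$ is independent of the learner's random draws in round $t$. The regret is
$$\mathcal R(A,T)=\mathbb E\sum_{t=1}^T\big(V(A)-r_t\big).$$

**Assumption 1.** The matrix lies in $[0,1]^{m\times k}$. Given the past and all choices made in round $t$, the noise $\eta_t$ has mean zero and is $1$-sub-Gaussian.

Throughout, $T\ge3$ and $L=\lceil4\log(2mkT)\rceil$. The letter $C$ denotes an absolute constant, and $C_A$ a finite constant depending only on $A$, including its dimensions. Both may change between lines.

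### 1.2 Main results

O'Donoghue et al. proved that UCB has regret $\tilde O(\sqrt{mkT})$. They conjectured that an instance-dependent logarithmic bound cannot hold against all opponents. Zhang (2026) came within one logarithm of such a bound, with regret $C_A\log^2T$ in every game.

Our main result, Theorem 2, is that one algorithm, given only $m$, $k$ and $T$, achieves
$$\mathcal R(A,T)\le\min\Big\{C_A\log T,\ C\sqrt{(k+\log^2T)\,T\log T}\Big\}$$
in every game and against every opponent. The first term removes the extra logarithm and disproves the conjecture. The second retains the $\tilde O(\sqrt T)$ worst-case guarantee of UCB, without its dependence on $m$.

Theorem 3 shows that the rate $\log T$ cannot be improved. With Gaussian noise, every algorithm has asymptotic regret at least $\frac{d-1}4\log T$ in almost every game, where $d$ is the number of rows used in equilibrium.

## 2 Applications

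**Robust bandits.** Suppose that the reward of an arm depends on a state which nature chooses arbitrarily and reveals afterwards. With states as rows, Theorem 2 shows that the expected average reward falls short of the best robust guarantee by at most $C_A\log T/T$.

**Training against a best response.** If the opponent best-responds in each round, the regret is $\mathbb E\sum_t(V(A)-\min_i(Ax_t)_i)$. By convexity, the average of $x_1,\dots,x_T$ then has expected exploitability at most $C_A\log T/T$, although the payoffs are noisy.

**Play of unknown duration.** Theorem 2 also bounds the regret of each initial segment of a run. Restarting with horizons $3,3^2,3^4,3^8,\dots$ therefore gives regret at most $C_A\log t$ at every time $t\ge3$, since the logarithms of the horizons form a geometric series. This argument preserves only the logarithmic bound.

## 3 Learning against an informed opponent

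There are two obstacles to the rate $\log T$. First, estimates are refreshed about $\log T$ times, so each refresh may cost only a constant in expectation. Second, the learner does not know how accurately it must estimate $A$ to find the useful columns, and it can afford only $C_A\log T$ plays of a strictly suboptimal one. We treat these in turn.

### 3.1 Balancing with row feedback

Consider first a game $B$ with entries in $[0,1]$, at most $m$ rows and $d\le k$ columns. At step $t$ the learner announces $x_t\in\Delta_d$. A row $i_t$ is then selected, and the learner sees $i_t$ and a vector $O_t\in\mathbb R^d$. Given everything up to the selection of $i_t$, each coordinate of $O_t-B_{i_t}$ has mean zero and is $\sigma$-sub-Gaussian, where $\sigma\ge1$. The process may be stopped at any time and lasts at most $T$ steps.

Each row has its own *epochs*. A new epoch of row $i$ starts after each step at which its number of observations reaches $1,2,4,\dots$. In the first epoch, put $n_i=1$, $\hat B_i=0$ and $\rho_i=1$. In a later epoch, $n_i$ is the number of observations at its start, $\hat B_i$ is their mean clipped to $[0,1]^d$, and
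$$\rho_i=\min\{1,\sigma\sqrt{2L/n_i}\}.$$
Thus row $i$ is played at most $n_i$ times per epoch. The row also carries offsets $Z_i\in[-\rho_i,\rho_i]^d$ and $\beta_i\in\mathbb R$, which are set to zero when an epoch starts.

For a matrix $X$ and a nonempty set $F$ of columns, define
$$\psi^F_X(y)=\max_j\,(y^\top X)_j-\min_{j\in F}\,(y^\top X)_j\ge0 .$$
This vanishes exactly when every column of $F$ is a best response to $y$.

> **Algorithm 1: Balancing.** At each step:
>
> 1. Let $M=\hat B+Z+\beta\mathbf 1^\top$ and $\nu=V(M)$. Announce a maximin strategy $x$ of $M$, and report $u=V(\hat B+\rho\mathbf 1^\top)$.
> 2. If $\nu\ge1$, put $y=0$. Otherwise let $F=\operatorname{supp}x$ and $R=\{i:(Mx)_i=\nu\}$. Call $y'\in\Delta_R$ *plausible* if $\psi^F_{\hat B}(y')\le2\rho^\top y'$. Choose an inclusion-minimal $I\subseteq R$ such that $\Delta_I$ contains a plausible vector. Let $y$ minimize $\psi^F_{\hat B}$ over the plausible vectors in $\Delta_I$.
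> 3. Observe $i_t$. For each row $i$, put $p_i=Z_ix+\beta_i$ and $g_i=y_i(1-p_i/2)-\mathbf 1\{i_t=i\}$. Add $g_i/n_i$ to $\beta_i$. Add $g_ix^\top/n_i$ to $Z_i$ and clip the result to $[-\rho_i,\rho_i]^d$.

Step 2 is well defined. By complementary slackness, a minimax strategy $y'$ of $M$ lies in $\Delta_R$ and has $\psi^F_{\hat B+Z}(y')=\psi^F_M(y')=0$, so it is plausible. One pass of greedy deletion finds $I$.

The vector $y$ acts as a simulated opponent. The offsets make the payoff against the real opponent track the payoff against $y$. The regret against $y$ will turn out to be a product of two estimation errors.

The analysis uses one constant of the game. Let $Y(I,F)=\{y\in\Delta_I:\psi^F_B(y)=0\}$. There is $c=c(B)\in(0,1]$ such that, for all nonempty $I$ and $F$:

- **(a)** If $Y(I,F)$ is empty, then $\psi^F_B\ge c$ on $\Delta_I$.
- **(b)** Otherwise, each $y\in\Delta_I$ is within $\ell_1$-distance $\psi_B^F(y)/c$ of $Y(I,F)$.
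- **(c)** If $I$ is minimal with $Y(I,F)\neq\emptyset$, then $y_i\ge c$ for all $y\in Y(I,F)$ and $i\in I$.

There are finitely many pairs $(I,F)$, so (a) and (c) follow from compactness. Part (b) is the bound of Hoffman (1952): the distance to the solution set of a feasible linear system is at most a constant times the largest constraint violation.

**Theorem 1.** *Let $w\le1$ and $\delta\in(0,1]$ be such that no nonempty set $I$ of rows has $w-3\delta\le V(B_I)<w$. Then Algorithm 1 satisfies*
$$\mathbb E\max_{\tau\ge0}\sum_{t\le\tau}\Big(w-(Bx_t)_{i_t}-\mathbf 1\{u_t<w-\delta\}\Big)\le\frac{Cmk\sigma^2L}{c^5\delta^2}.$$
*Moreover, with probability at least $1-1/T$, every report satisfies $u_t\ge V(B)$.*

*Proof.* Let $\mathcal V$ be the event that $\|\hat B_i-B_i\|_\infty\le\rho_i$ in every epoch of every row. The sub-Gaussian martingale tail bound gives
$$\mathbb P(\mathcal V^c)\le2mk(1+\log_2T)e^{-L}\le1/T.$$
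On $\mathcal V$ we have $u_t\ge V(B)$. The complement contributes at most $1$ to the expectation, so we work on $\mathcal V$.

Fix a step, and put $\alpha_i=\|\hat B_i-B_i\|_2$ and $\xi=(M-B)x$. Call row $i$ *coarse* if $\rho_i>\rho_0:=c^2\delta/16$, and let $\mu$ be the weight of $y$ on coarse rows. We claim that
$$
\begin{aligned}
w-(Bx)_{i_t}-\mathbf 1\{u<w-\delta\}\le{}&\sum_i\Big[(\mathbf 1\{i_t=i\}-y_i)\xi_i+\tfrac14y_i\xi_i^2\Big]\\
&+\frac{64}{c^4}\sum_iy_i\alpha_i^2+\frac{8\mu}c .
\end{aligned}\tag{1}
$$
We always have $(Bx)_{i_t}\ge\nu-\xi_{i_t}$, which proves (1) when $\nu\ge1$. Otherwise $y^\top Bx=\nu-y^\top\xi$, so it suffices to show that
$$w-y^\top Bx\le\mathbf 1\{u<w-\delta\}+\frac14\sum_iy_i\xi_i^2+\frac{64}{c^4}\sum_iy_i\alpha_i^2+\frac{8\mu}c.\tag{2}$$
The left side is at most $1$, so assume $u\ge w-\delta$.

Drop the superscript $F$. For every distribution $y'$ we have $|\psi_B(y')-\psi_{\hat B}(y')|\le2\rho^\top y'$. Hence $\psi_B(y)\le4\rho^\top y$. Also, every zero of $\psi_B$ in $\Delta_R$ is plausible, so $Y(I',F)=\emptyset$ for all nonempty $I'\subsetneq I$.

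Suppose first that $I$ contains a coarse row. If $\mu<1$, condition $y$ on the rows of $I$ that are not coarse. This changes $\psi_B$ by at most $2\mu$, so (a) gives
$$c\le\psi_B(y)+2\mu\le4\rho_0+6\mu.$$
Thus $\mu\ge c/8$, which is also true if $\mu=1$, and (2) follows.

Suppose now that $I$ contains no coarse row. Then $\psi_B(y)\le c^2/4$, so $Y(I,F)\ne\emptyset$ by (a), and $I$ is minimal with this property. Let $y^\circ$ be an $\ell_1$-nearest point of $Y(I,F)$ to $y$. By (b) and (c), $y_i\ge c/2$ for all $i\in I$.

Let $\bar\alpha=\max_{i\in I}\alpha_i$ and $\bar\xi=\max_{i\in I}|\xi_i|$. Since $y^\circ$ is plausible, the choice of $y$ gives
$$\psi_B(y)\le\psi_{\hat B}(y)+2\bar\alpha\le\psi_{\hat B}(y^\circ)+2\bar\alpha\le4\bar\alpha .$$
Hence $\|y-y^\circ\|_1\le4\bar\alpha/c$.

Next, $V(B_I)\ge u-2\rho_0\ge w-3\delta$, so $V(B_I)\ge w$ by hypothesis. As $x$ is a best response to $y^\circ$, we get $(y^\circ)^\top Bx\ge w$. Finally, $(Bx)_i=\nu-\xi_i$ on $I$, so
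$$w-y^\top Bx\le(y^\circ-y)^\top Bx=(y-y^\circ)^\top\xi\le\frac{4\bar\alpha\bar\xi}c\le\frac c8\bar\xi^2+\frac{32}{c^3}\bar\alpha^2.$$
Since $y_i\ge c/2$ on $I$, this proves (2).

Now sum (1) and apply Lemma 1 below to each epoch. For every $\tau$, the sum in the theorem is at most
$$\sum_{\text{epochs}}\Big(29+\frac{451}{c^4}n_i\alpha_i^2\Big)+\frac{56}c\sum_{\text{coarse epochs}}n_i .$$
There are at most $m(2+\log_2T)$ possible epochs. For each one, orthogonality of martingale increments gives $\mathbb E[n_i\alpha_i^2\mathbf 1\{\text{it occurs}\}]\le k\sigma^2$; for a first epoch this bound is immediate. The values $n_i$ of the coarse epochs of one row sum to at most $1+4\sigma^2L/\rho_0^2$. The theorem follows. ∎

**Lemma 1.** *On $\mathcal V$, sums over any initial segment of an epoch of row $i$ satisfy*
$$\sum_ty_{t,i}\le7n_i,\qquad\sum_t\Big[(\mathbf 1\{i_t=i\}-y_{t,i})\xi_{t,i}+\tfrac14y_{t,i}\xi_{t,i}^2\Big]\le29+3n_i\alpha_i^2 .$$

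*Proof.* Drop the subscript $i$. At a step with $y_t>0$ we have $p_t\le\nu<1$. Hence $g_t\ge y_t/2-\mathbf 1\{i_t=i\}$ at every step. If $Y$ is the sum of the earlier values of $y$ in the epoch, it follows that $\beta_t\ge Y/(2n)-1$ and $p_t\ge Y/(2n)-2$.

So $y_t>0$ implies $Y<6n$ and $-2\le p_t<1$. This proves the first claim. It also gives $g_t^2\le4y_t+\mathbf 1\{i_t=i\}$, and thus $\sum_tg_t^2\le29n$.

Let $\Phi_t=\|Z_t-(B_i-\hat B_i)\|_2^2+\beta_t^2$, which starts at $\alpha^2$. Clipping is projection onto a box containing $B_i-\hat B_i$, so
$$\Phi_{t+1}\le\Phi_t+2g_t\xi_t/n+2g_t^2/n^2.$$
Therefore $-\sum_tg_t\xi_t\le n\alpha^2/2+29$. Now
$$-g_t\xi_t=(\mathbf 1\{i_t=i\}-y_t)\xi_t+y_tp_t\xi_t/2,$$
and $|p_t-\xi_t|\le\alpha$ gives $p_t\xi_t\ge(\xi_t^2-\alpha^2)/2$. Combining these with the first claim proves the second. ∎

### 3.2 Exploration on a logarithmic budget

We return to bandit feedback. Importance weighting simulates row feedback on any set of columns that are all played with probability bounded below. The difficulty is to choose that set. Compare
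$$\begin{bmatrix}1/2&0\\1/2&0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1/2+\delta&0\\1/2&1\end{bmatrix}.$$
In the first game, each use of the second column costs $1/2$. In the second game, that column needs weight $\delta/(1+\delta)$, and $\delta$ may be arbitrarily small.

Our algorithm guesses an accuracy and refines it only when an alarm is raised. To detect a poor guess, it needs a tight upper confidence bound on the value. It obtains one by occasionally ignoring rarely played rows, which frees the columns that those rows exclude. A multiplicative-weights rule takes over when the opponent's empirical play is far from optimal.

**Trials and phases.** Put $z_1=\lceil\log(60mk\log T)\rceil$, so that $4\le z_1\le L$. Play is divided into *trials* $\ell=1,\dots,\lfloor\log T\rfloor$. Trial $\ell$ discards all earlier data and uses
$$\epsilon=1/\min\{\ell+3,z_1\}.$$
Let $n_{ij}$ and $\bar A_{ij}$ be the count and mean reward of entry $(i,j)$ within the trial. The entry is *known* if $n_{ij}\ge4L/\epsilon^2$. A *phase* is a maximal interval of the trial on which the set of known entries is constant, so a trial has at most $mk+1$ phases. Let $N_i$ count the earlier plays of row $i$ in the current phase, and put $N=\sum_iN_i$.

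The following matrices equal $1$ on entries that are not known. On known entries:

- $G_{ij}=A_{ij}$. This is the game analysed in the phase, and $V(G)\ge V(A)$.
- $\hat G_{ij}$ is the value of $\bar A_{ij}$ at the start of the phase, clipped to $[0,1]$.
- $U^z_{ij}$ is the current value of $\bar A_{ij}+2\sqrt{z/n_{ij}}$, clipped to $[0,1]$, for integers $z_1\le z\le L$.

**Supports.** For a nonempty set $S$ of rows, let
$$J_S=\big\{j:\text{some }x\in\Delta_k\text{ has }x_j\ge\sqrt\epsilon/k\text{ and }\hat G_Sx\ge(V(\hat G)-2\epsilon)\mathbf 1\big\}.$$
This set is nonempty, and it shrinks as $S$ grows. For nonempty $J\subseteq[k]$, let $P_J$ be the $k\times|J|$ matrix whose column indexed by $j\in J$ puts mass $1-\epsilon$ on $j$ and spreads mass $\epsilon$ uniformly over $J$.

In each phase, each nonempty $S$ has a fresh copy of Algorithm 1 for the game $G_SP_{J_S}$, with $\sigma=2k/\epsilon$. Finally, define
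$$D_{ij}=(\hat GP_{[k]})_{ij}-V(\hat G)-4\epsilon\in[-2,1],\qquad\Theta_z=\sqrt{\frac{Te^z}{mk}},$$
$$f(n)=\max\Big\{\frac1{1+n},\ \frac1{(1+n/L)\log^2(e+n/L)}\Big\},$$
$$s(N)=\Big(\frac{\log(e+N/L)}\epsilon\Big)^{m+1}\sqrt{\frac LN},\qquad s(0)=\infty.$$
The function $f$ is decreasing, $f(0)=1$, and $\sum_{n<T}f(n)\le CL$.

> **Algorithm 2: Balancing with bandit feedback.** In each round of a trial, with $N_i$ and $U^z$ evaluated at the start of the round:
>
> 1. Put $\omega_j=\prod_i(1+\epsilon D_{ij})^{N_i}$ and $W=1+\sum_j\omega_j$.
> 2. With probability $\omega_j/W$ for each $j$, *exploit*: let $\tilde x$ be column $j$ of $P_{[k]}$.
> 3. With the remaining probability $1/W$, *balance*: draw $\zeta$ uniformly from $(0,1)$ and put $S=\{i:f(N_i)<\zeta\}$. If $S=\emptyset$, let $\tilde x$ be uniform. Otherwise obtain a strategy $x'$ and a report $u$ from copy $S$, and let $\tilde x=P_{J_S}x'$.
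> 4. Play $j_t\sim\tilde x$. If the round is balancing and $i_t\in S$, complete a step of copy $S$ with observation $\tilde r\,(P_{J_S})_{j_t,\cdot}/\tilde x_{j_t}$. Here $\tilde r=r_t$ if the entry was known, and $\tilde r=1$ otherwise. No other copy changes.
> 5. End the trial if either alarm is raised:
>    - **(A1)** a report was obtained and $u<V(U^L)-s(N)$;
>    - **(A2)** for some $z\in\{z_1,\dots,L\}$, the sum of $V(U_t^z)-r_t$ over the trial so far exceeds $\Theta_z$.
>
> If the last trial ends, run Tsallis-INF for the remaining rounds, with rewards clipped at $\pm(1+2\sqrt{\log T})$ and rescaled to $[0,1]$.

The importance weights in step 4 lie in $[0,k/\epsilon]$. Given the past, the learner's choice of copy and $i_t$, the observation therefore has mean $(GP_{J_S})_{i_t}$ and $\sigma$-sub-Gaussian coordinates. So Theorem 1 applies to every copy. If copies are created on first use, each round requires only polynomially many linear programs in $m$, $k$ and $\log T$.

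**Theorem 2.** *Under Assumption 1, against every opponent and for every $T'\le T$, Algorithm 2 with horizon $T$ satisfies*
$$\mathcal R(A,T')\le\min\Big\{C_A\log T,\ C\sqrt{(k+\log^2T)\,T\log T}\Big\}.$$

We first record some facts about a single trial. All probabilities concerning a trial are conditional on its start.

**Concentration.** For an integer $z\ge z_1$, let $E_z$ be the event that, for every entry and throughout the trial,
$$|\bar A_{ij}-A_{ij}|\le2\sqrt{z/n_{ij}}\quad(n_{ij}\ge1),\qquad n_{ij}\ge\frac12\sum_tx_{t,j}\mathbf 1\{i_t=i\}-z.\tag{3}$$
The sum is over the rounds of the trial so far.

On each dyadic range of $n_{ij}$, the maximal sub-Gaussian inequality bounds the failure probability of the first condition by $2e^{-z}$. The process $\exp(\frac12\sum_tx_{t,j}\mathbf 1\{i_t=i\}-n_{ij})$ is a supermartingale, so the second condition fails with probability at most $e^{-z}$. Hence
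$$\mathbb P(E_z^c)\le6mk\,e^{-z}\log T\le e^{z_1-z}/10,\qquad\mathbb P(E_L^c)\le T^{-2}.\tag{4}$$
The events $E_z$ increase with $z$. On $E_z$ with $z\le L$, we have entrywise
$$|\hat G-G|\le\epsilon,\qquad G\le U^z\le G+2\epsilon,$$
and therefore
$$G_{ij}-V(G)-7\epsilon\le D_{ij}\le(GP_{[k]})_{ij}-V(G)-2\epsilon.\tag{5}$$

**The margin of the game.** Call a nonempty set $S$ of rows *tight* if $V(G_S)=V(G)$. Let $J^\star_S$ be the union of the supports of the strategies $x$ with $G_Sx\ge V(G)\mathbf 1$. There is $\gamma\in(0,1]$, depending only on $A$, such that for every possible $G$ and $S$:

- **(i)** Some strategy $x^S$ with $G_Sx^S\ge V(G)\mathbf 1$ has $x^S_j\ge\gamma$ for all $j\in J_S^\star$.
- **(ii)** If $S$ is not tight, then $V(G_S)\ge V(G)+\gamma$ and $J^\star_S=[k]$.
- **(iii)** If $S$ is tight, some $y^S\in\Delta_S$ has $((y^S)^\top G)_j\le V(G)-\gamma\mathbf 1\{j\notin J_S^\star\}$ for all $j$.

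Indeed, there are finitely many pairs $(G,S)$. Part (i) follows by averaging strategies, and (ii) by mixing in a little of the uniform strategy. Part (iii) is strict complementarity (Goldman and Tucker, 1956): a matrix game has an optimal row strategy against which every column unused by all optimal column strategies earns strictly less than the value.

Put $\epsilon_A=\gamma^2/(600mk^2)$. If $\epsilon\le\epsilon_A$ and $|\hat G-G|\le\epsilon$, then
$$J_S=J_S^\star\quad\text{and}\quad V(G_SP_{J_S})\ge V(G)\qquad\text{for every nonempty }S.\tag{6}$$
To see this, note that $x^S$ witnesses $J_S^\star\subseteq J_S$. If $j\notin J^\star_S$, then $S$ is tight. Any strategy $x$ with $\hat G_Sx\ge(V(\hat G)-2\epsilon)\mathbf 1$ then satisfies
$$V(G)-4\epsilon\le(y^S)^\top Gx\le V(G)-\gamma x_j.$$
So $x_j\le4\epsilon/\gamma<\sqrt\epsilon/k$, and $j\notin J_S$. Finally, $x^S$ is a convex combination of the columns of $P_{J_S}$, because $\gamma\ge\epsilon$.

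*Proof of Theorem 2.* Stop the process at round $T'$. We begin with the uniform bound.

In a given trial, let $z_0$ be the least $z\ge z_1$ for which $E_z$ holds. By (4),
$$\mathbb E\,\Theta_{z_0}\le C\Theta_{z_1}\le C\sqrt{T\log T}.$$
If $z_0\le L$, then $V(U^{z_0})\ge V(A)$ throughout. By (A2), the sum of $V(A)-r_t$ over all rounds of the trial but the last is then at most $\Theta_{z_0}$. The last round adds at most $1+\max_t|\eta_t|$, whose mean is at most $1+\sqrt T$. The event $z_0>L$ contributes at most $2$ in expectation, by (4) and Cauchy–Schwarz. So all trials together have expected regret at most $C\sqrt T\log^{3/2}T$.

For rewards in $[0,1]$ chosen by an adaptive adversary, Tsallis-INF has expected regret at most $C\sqrt{kn}$ against each fixed arm after any number $n$ of rounds (Zimmert and Seldin, 2021, Theorem 1). Clipping changes each conditional mean by at most $T^{-2}$. Averaging over arms with a maximin strategy of $A$ shows that the final stage has regret at most $C\sqrt{kT\log T}$. This proves the uniform bound.

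For the logarithmic bound, we may assume that $T$ exceeds any threshold depending only on $A$, since the regret is at most $T$. In particular, assume $z_1\ge1/\epsilon_A$, and put $\ell_A=\lceil1/\epsilon_A\rceil$. Every trial $\ell\ge\ell_A$ then has $\epsilon\le\epsilon_A$.

By Lemma 4 below, trial $\ell$ starts with probability at most $\min\{1,e^{\ell_A-\ell}\}$, and Tsallis-INF starts with probability at most $e^{\ell_A}/T$. By Lemma 2 below and optional stopping, trial $\ell$, once started, has expected regret at most $C_A(\ell+3)^2L$. Thus
$$\mathcal R(A,T')\le C_AL\sum_{\ell\ge1}(\ell+3)^2\min\{1,e^{\ell_A-\ell}\}+e^{\ell_A}\le C_A\log T.\qquad∎$$

The next lemma applies to every trial, including those whose $\epsilon$ is too large. Put $b_t=V(G)+2\epsilon$ in exploiting rounds and $b_t=V(G)$ in balancing rounds, so that $b_t\ge V(A)$.

**Lemma 2.** *For each trial there are a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C_AL/\epsilon^2$ and a mean-zero martingale $\mathcal M$, whose increments have conditional variance at most $C$, such that throughout the trial*
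$$\sum_{t\le\tau}(b_t-r_t)\le\Xi+\mathcal M_\tau .$$

*Proof.* Up to a martingale difference of bounded variance, $b_t-r_t$ equals
$$(G-A)_{i_tj_t}+b_t-(G\tilde x_t)_{i_t}.$$
The first term vanishes on known entries, so it sums to at most $mk(4L/\epsilon^2+1)$.

Let $X_t=-D_{i_tj}$ if round $t$ exploits with index $j$. Let $X_t=1$ if it balances with $i_t\notin S$, and let $X_t=0$ otherwise. By (5),
$$b_t-(G\tilde x_t)_{i_t}\le X_t+\mathbf 1\{\text{a copy takes a step}\}\big(V(G)-(G\tilde x_t)_{i_t}\big)+3\cdot\mathbf 1\{E_L^c\}.$$
The last term has expected sum at most $3/T$.

Replace $X_t$ by its mean given the past and $i_t$, and put the difference into $\mathcal M$. If $W'$ is the value of $W$ after incrementing $N_{i_t}$, this mean is at most
$$-\sum_j\frac{\omega_j}WD_{i_tj}+f(N_{i_t})=\frac{1-W'/W}\epsilon+f(N_{i_t})\le\frac1\epsilon\log\frac W{W'}+f(N_{i_t}).$$
Over any initial segment of a phase, these terms sum to at most $\epsilon^{-1}\log(k+1)+CmL$.

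It remains to bound the steps of the at most $(mk+1)2^m$ copies. Their total on $E_L^c$ is at most $T$, so we need only consider phases that start with $|\hat G-G|\le\epsilon$. Apply Theorem 1, conditionally on the start of the phase, with $B=G_SP_{J_S}$ and $w=V(G)$.

The function $\psi_B^F$ is $1-\epsilon$ times the corresponding function for the submatrix of $G$ on $S\times J_S$. So $c(B)$ can be bounded below in terms of $A$ alone. We now choose $\delta$ and count the steps with $u<w-\delta$.

If $\epsilon\le\epsilon_A$, then $V(B)\ge w$ by (6). We may take $\delta=1$, and there are no such steps.

If $\epsilon>\epsilon_A$, then $(B,w)$ ranges over a finite set determined by $A$, because $1/\epsilon$ is an integer. So one $\delta>0$, depending only on $A$, satisfies the hypothesis of Theorem 1 for all these pairs. On $E_L$, every report before the last round of the trial passes (A1) and satisfies
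$$u\ge V(U^L)-s(N)\ge w-s(N).$$
Since $s(N)\to0$ as $N/L\to\infty$, at most $C_AL$ steps per phase have $u<w-\delta$.

In both cases, the largest partial sum of each copy has expectation at most $C_AL/\epsilon^2$. Let $\Xi$ be the sum of all these bounds. ∎

We next show that, once $\epsilon$ is small enough, the optimistic value approaches the true value whenever balancing is likely. This holds even if many entries are rarely sampled.

**Lemma 3.** *Let $\epsilon\le\epsilon_A$ and $z_1\le z\le L$, and suppose that $E_z$ holds. Consider a round with $N\ge L/\epsilon^2$ and $W\le e^L$. If $\lambda\ge1$ satisfies $f(n)\ge\lambda^{-2}(1+n/z)^{-1}$ for $0\le n\le N$, then*
$$V(U^z)-V(G)\le(\lambda/\epsilon)^{m+1}\sqrt{z/N}.$$

*Proof.* Relabel the rows so that $N_1\ge\dots\ge N_m$. Put $N_{m+1}=0$ and $a_i=1+N_i/z$. Write $J_q=J_{[q]}$ and $J_{m+1}=\emptyset$. Let $q_0\ge1$ be the number of rows with $N_i\ge\epsilon N/m$.

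We first show that $[q]$ is tight for $q\ge q_0$. Let $\bar y_i=N_i/N$. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$,
$$\epsilon N(\bar y^\top D)_j-4\epsilon^2N\le\log\omega_j\le L\le\epsilon^2N.$$
With (5), this gives $(\bar y^\top G)_j\le V(G)+12\epsilon$ for all $j$. Conditioning $\bar y$ on $[q_0]$ changes each payoff by at most $\epsilon$. Hence $V(G_{[q_0]})\le V(G)+13\epsilon<V(G)+\gamma$. By (ii), $[q_0]$ and its supersets are tight.

Next we bound the confidence widths. Fix $q\in[m]$, $j\in J_q$ and an earlier round of the phase. If that round balances with $\zeta\le f(N_{q+1})$, its set $S$ lies in $[q]$, because counts only increase. Then $\tilde x_j\ge\epsilon/k$, and the same is true if the round exploits. Thus in every earlier round of the phase,
$$x_{t,j}\ge\frac\epsilon kf(N_{q+1})\ge\pi:=\frac\epsilon{k\lambda^2a_{q+1}}.$$
For any row $i$, (3) gives $n_{ij}+2z\ge\pi N_i/2+z\ge\pi za_i/2$. A known entry has $n_{ij}\ge2z$, and so $n_{ij}\ge\pi za_i/4$. On known entries $U^z_{ij}-G_{ij}\le4\sqrt{z/n_{ij}}$, and elsewhere $U^z_{ij}=G_{ij}$. Therefore
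$$U^z_{ij}-G_{ij}\le K\sqrt{a_{q+1}/a_i}\quad\text{for all }i\text{ and }j\in J_q,\qquad K=8\lambda\sqrt{k/\epsilon}.\tag{7}$$

Let $x$ be a maximin strategy of $U^z$, and let $g=V(U^z)-V(G)\ge0$. Writing $x(J)=\sum_{j\in J}x_j$, define
$$\Gamma_q=\sum_{p=q}^mx(J_p\setminus J_{p+1})\sqrt{a_{p+1}}.$$
For $q\ge q_0$, we use (iii) and (6), bounding $U^z-G$ by (7) on $J_q$ and by $2\epsilon$ on its complement. This gives
$$V(G)+g\le(y^{[q]})^\top U^zx\le V(G)-(\gamma-2\epsilon)\,x(J_q^c)+K\Gamma_q/\sqrt{a_q},$$
and so
$$g+\frac\gamma2x(J_q^c)\le K\Gamma_q/\sqrt{a_q}.\tag{8}$$
For $q>q_0$, it follows that
$$\Gamma_{q-1}\le\Gamma_q+x(J_q^c)\sqrt{a_q}\le(3K/\gamma)\Gamma_q.$$
Since $\Gamma_m\le1$, applying (8) at $q_0$ yields
$$g\le(3K/\gamma)^m\sqrt{\frac{mz}{\epsilon N}}.$$
The definition of $\epsilon_A$ ensures that $3K/\gamma\le\lambda/\epsilon$ and $\sqrt{m/\epsilon}\le1/\epsilon$. ∎

**Lemma 4.** *If $T$ exceeds a threshold depending only on $A$, then a trial with $\epsilon\le\epsilon_A$ raises an alarm with probability at most $1/e$.*

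*Proof.* Consider the event that:

- $E_{z_1}$ holds;
- every report of every copy is at least the value of that copy's game;
- every balancing round has $W\le e^L$.

By (4), Theorem 1 and the balancing probability $1/W$, it fails with probability at most
$$\frac1{10}+\frac{(mk+1)2^m}T+Te^{-L}.$$
We work on this event.

By (6), every report has $u\ge V(G)$. If $N<L/\epsilon^2$, then $s(N)\ge1$. Otherwise, Lemma 3 with $z=L$ and $\lambda=\log(e+N/L)$ gives $V(U^L)\le V(G)+s(N)$ in each balancing round. So (A1) is never raised.

For (A2), fix $z\in\{z_1,\dots,L\}$. In exploiting rounds, $V(U^z_t)\le b_t$. In balancing rounds with $N\ge L/\epsilon^2$, Lemma 3 applies with $\lambda=\sqrt z$, because $f(n)\ge1/(1+n)$. Since $1/\epsilon\le z_1\le z$, it gives $V(U_t^z)-b_t\le z^{2m+2}/\sqrt N$. Hence, for every $\tau$,
$$\sum_{t\le\tau}\big(V(U_t^z)-b_t\big)\le(mk+1)\big(1+Lz^2+2z^{2m+2}\sqrt T\big).$$
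As $T\to\infty$ we have $z_1\to\infty$, while $\Theta_z/\sqrt T$ grows exponentially in $z$. For large $T$, the right side is therefore at most $\Theta_z/2$ for all $z\ge z_1$ simultaneously.

By Lemma 2, (A2) can then be raised only if
$$\Xi+\max_\tau|\mathcal M_\tau|>\Theta_{z_1}/2\ge\sqrt{T\log T}.$$
By Doob's inequality, the left side has mean at most $C_ALz_1^2+C\sqrt T$. Markov's inequality shows that this event has probability tending to zero, uniformly over trials and opponents. The total alarm probability is at most $1/10+o(1)$. ∎

## 4 A lower bound for almost every game

With one row the problem is a stochastic bandit, where consistent algorithms pay $\Omega(\log T)$ for suboptimal arms (Lai and Robbins, 1985). Mixed equilibria impose a logarithmic cost of their own, even when no action is suboptimal.

In this section, $x_t$ is the law of $j_t$ given the learner's observations, with any private randomness averaged out. Given an optimal row strategy $y^\star$, let the opponent draw $i_t$ from
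$$y_{t,i}=y_i^\star(1-h_{t,i}),\qquad h_{t,i}=(Ax_t)_i-(y^\star)^\top Ax_t.\tag{9}$$
We have $\sum_iy_i^\star h_{t,i}=0$ and $|h_{t,i}|\le1-y_i^\star$. So $y_t$ is a distribution, and $(y_i^\star)^2\le y_{t,i}\le2y_i^\star$.

**Theorem 3.** *Let the noise be independent standard Gaussian, and fix any algorithm, which may depend on $T$. For Lebesgue-almost every $A\in[0,1]^{m\times k}$, the optimal row strategy $y^\star$ is unique and the opponent (9) forces*
$$\liminf_{n\to\infty}\frac{\mathcal R(A,2^n)}{\log2^n}\ge\frac{d-1}4,\qquad d=|\operatorname{supp}y^\star|.$$

Almost every game without a pure equilibrium has $d\ge2$. Indeed, if $y^\star$ is pure and its row has a unique largest entry, that entry is a saddle point.

*Proof.* Since $(y^\star)^\top Ax_t\le V(A)$, (9) gives
$$\mathcal R(A,T)\ge\mathbb E\sum_{t\le T}\sum_iy^\star_ih_{t,i}^2.\tag{10}$$
This settles the case $d=1$.

For a fixed matrix $A^0$, the row player's problem in the game $A^\theta=A^0+\theta\mathbf 1^\top$ is to minimize $\max_j(y^\top A^0)_j+y^\top\theta$. This is a linear program in which $\theta$ enters only the objective. Up to a null set, $\mathbb R^m$ is therefore a finite union of open polyhedra on each of which $y^\star$ is unique and constant. Slice each polyhedron by translates of the $(d-1)$-dimensional space
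$$\mathcal L=\{\theta:\operatorname{supp}\theta\subseteq\operatorname{supp}y^\star,\ (y^\star)^\top\theta=0\}.$$
By two applications of Fubini's theorem, it suffices to treat almost every game in each slice. After shifting $A^0$, we may assume that $\theta$ ranges over a bounded subset $\Omega$ of $\mathcal L$ on which $y^\star$ is fixed and $A^\theta\in[0,1]^{m\times k}$.

Let $\mathbb P_\theta$ be the law of the $T$ observations in the game $A^\theta$ against (9). Define another law $\mathbb Q$, using the same learner, by drawing $i_t\sim y^\star$ and giving a unit-variance Gaussian reward with mean $A^\theta_{i_tj_t}-h_{t,i_t}$. This mean does not depend on $\theta\in\mathcal L$, so neither does $\mathbb Q$.

The chain rule, the inequality $\mathrm{KL}\le\chi^2$ and (10) give
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)\le\mathbb E_\theta\sum_{t,i}\Big(y_i^\star h_{t,i}^2+\tfrac12y_{t,i}h_{t,i}^2\Big)\le2\,\mathcal R(A^\theta,T).\tag{11}$$

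We finish with the argument of Rissanen (1984). For $i\in\operatorname{supp}y^\star$, let $\hat\theta_i$ be the mean of $r_t-A^0_{i_tj_t}$ over the first $\lceil(y_i^\star)^2T/2\rceil$ plays of row $i$, or zero if there are fewer plays. Fix $0<a<1/2$, and let $\mathcal E_\theta$ be the event that $|\hat\theta_i-\theta_i|\le T^{-a}$ for all these rows. Since $y_{t,i}\ge(y_i^\star)^2$, we have $\mathbb P_\theta(\mathcal E_\theta)\to1$.

Any one history belongs to $\mathcal E_\theta$ only for $\theta$ in a set of volume $O(T^{-a(d-1)})$. Hence
$$\int_\Omega\mathbb Q(\mathcal E_\theta)\,d\theta=O(T^{-a(d-1)}).$$
Take $T=2^n$. By Markov's inequality and the Borel–Cantelli lemma, almost every $\theta$ satisfies $\mathbb Q(\mathcal E_\theta)\le n^2T^{-a(d-1)}$ for all large $n$. For such $\theta$, data processing gives
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)\ge\mathbb P_\theta(\mathcal E_\theta)\log\frac1{\mathbb Q(\mathcal E_\theta)}-\log2\ge\big(a(d-1)-o(1)\big)\log T.$$
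Combine this with (11), and let $a\uparrow1/2$ along a sequence. ∎

## 5 Earlier algorithms

Adversarial bandit algorithms already achieve $\tilde O(\sqrt{kT})$ regret in this model, as O'Donoghue et al. (2021) note. The new feature of the uniform bound in Theorem 2 is that it holds together with the logarithmic one.

Maiti, Jamieson and Ratliff (2025) showed that UCB can suffer $\Omega(\sqrt T)$ regret in a fixed $2\times2$ game. They obtained $C_A\log^2T$ regret for $2\times2$ games with bandit feedback, and for general games when a noisy copy of the whole matrix is observed. Zhang (2026), the closest work to ours, proved that rate for all games with bandit feedback. Ito et al. (2026) obtained logarithmic regret relative to the best guarantee of a pure strategy, which equals $V(A)$ only when the learner has a pure optimal strategy. They also showed that $\Omega(\sqrt T)$ regret can be unavoidable when the opponent's actions are hidden.

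Several of our ingredients come from this literature. Reacting to the opponent's actions by small steps within doubling epochs is due to Maiti et al. Filling unexplored entries with the largest payoff goes back to R-max (Brafman and Tennenholtz, 2002). Zhang used it for this problem, together with thresholding of near-optimal strategies and repeated squaring of the horizon.

Zhang's analysis incurs $\log^2T$ in two places. Each of about $\log T$ epochs costs order $\log T$, and each entry needs order $\log^2T$ samples before it is trusted. The simulated opponent of Section 3.1 removes the first loss, because an epoch is charged for its actual squared error instead of its squared confidence radius. The random omission of rows and the alarms of Section 3.2 remove the second.

The remaining tools are also borrowed. Lemma 1 adapts the analysis of online gradient descent (Zinkevich, 2003). The weights $\omega_j$ are those of Prod (Cesa-Bianchi et al., 2007), with a default option of fixed weight as in Even-Dar et al. (2008) and Sani et al. (2014). Switching to an adversarial algorithm after failed tests follows Bubeck and Slivkins (2012). The opponent (9) trades profit against the information it reveals, in the spirit of Aumann and Maschler (1995).

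## 6 Conclusion

When the opponent's actions are visible, logarithmic regret is achievable in every matrix game against every opponent, together with a $\tilde O(\sqrt{kT})$ worst-case bound. No algorithm improves on the logarithmic rate outside a null set of the games without a pure equilibrium.

These results settle the dependence on $T$, but not the dependence on the game. Our constant $C_A$ is very large: it counts all subsets of rows and absorbs an initial period that is doubly exponential in $1/\epsilon_A$. The coefficient in the lower bound depends only on the size of the equilibrium support. Finding the optimal coefficient of $\log T$ remains open.
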